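# Chance Constrained Selection of a Lottery: An ℓ_r Rule for Error Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procedures for chance constrained selection of the best (CCSB) return one of $k$ simulated solutions and divide an error allowance $\alpha$ among $m$ constraints. We ask how much simulation is needed if they may instead return a feasible lottery over at most $r$ solutions that is nearly as good as the best clearly feasible solution. We assume independent runs and a known variance bound for the primary performance measure. We show that the Bonferroni sum of the constraint errors can then be replaced by their $\ell_r$ norm. For identically specified constraints, this changes the factor $\log(m/\alpha)$ in the sample size per solution to $\log(1/\alpha)+r^{-1}\log m$. Our procedures attain the resulting sample size within a universal factor, and within a factor $1+o(1)$ as $\alpha\to0$ and $k/r\to\infty$. For identically specified constraints we prove that this limit is minimax optimal, including its constant, provided that $\log\log k=o(r\log(1/\alpha)+\log m)$.

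*Keywords:* simulation; ranking and selection; chance constraints; lotteries; error allocation; minimax sample size

## 1. Introduction

Constrained ranking and selection looks for the best of $k$ simulated solutions subject to requirements on secondary performance measures (Andradóttir and Kim 2010). Hong et al. (2015) introduced the CCSB problem, in which each requirement bounds the probability of an event such as a stock out or a long wait. A central issue in their paper is the price of having $m$ constraints. Batur and Kim (2010) give each feasibility check the error $\alpha/(mk)$. Hong et al. show that $\alpha/(m+k-1)$ suffices for selection and call this the *additive rule*. Under either rule, every solution pays for all the constraints, so the total sample size contains a term of order $k\log m$. The recent Bernoulli procedures of Kim et al. (2026) also divide the error of each solution among its constraints.

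Must every solution pay this price? A violation probability is linear under randomization. A manager who draws each day's policy from a short list meets a service commitment whenever the weighted average of the violation probabilities meets it. Long lists are hard to operate, so we allow at most $r$ entries and ask how the cost of simulation depends on $r$.

Suppose that constraint $s$ has bound $\gamma_s$ and tolerance $\varepsilon_s$. Let $D_s$ be the Kullback–Leibler divergence of Bernoulli$(\gamma_s)$ from Bernoulli$(\gamma_s-\varepsilon_s)$. After $n$ runs, a clearly feasible solution appears to violate constraint $s$ with probability at most $\beta_s=e^{-nD_s}$. Bonferroni's inequality asks for $\sum_s\beta_s\le\alpha$. We show that the appropriate requirement for lotteries is

$$\Big(\sum_{s=1}^m\beta_s^{\,r}\Big)^{1/r}\le\alpha ,$$

which we call the *$\ell_r$ rule*.

In particular, let all constraints have the same bound and tolerance, with divergence $D$. Let $\sigma^2$ be a known bound on the primary variances, and let $\delta$ be the indifference-zone parameter. With independent runs, the minimax total sample size is

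$$(1+o(1))\;k\,\max\left\{\frac{\log(1/\alpha)+r^{-1}\log m}{D},\ \frac{2\sigma^2\log(1/\alpha)}{\delta^2}\right\} \tag{1}$$

as $\alpha\to0$ and $k/r\to\infty$, provided that $\log\log k=o(r\log(1/\alpha)+\log m)$. Thus a lottery over two solutions halves the part of the cost that is due to the number of constraints. A lottery over $\log m$ solutions reduces that part to lower order. For $r=1$ the condition on $\log\log k$ is not needed, and (1) gives the exact constant for CCSB with a known variance bound. By comparison, Equation (7) of Hong et al. gives a first stage of roughly $4D^{-1}\log((m+k-1)/\alpha)$ runs per solution when the tolerance is small.

The gain has a simple source. If several solutions violate different constraints, mixing them dilutes the violations. If they violate the same constraint, the effort spent finding it for one solution can be reused for the others. Our tests exploit both cases through one mixture likelihood ratio that is shared by $r$ solutions. Our lower bound uses instances in which any $r$ infeasible solutions violate a common constraint, although each must be examined separately.

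Our work is related to selection without constraints, where the order $k\log(1/\alpha)/\delta^2$ is due to Even-Dar et al. (2006) and Mannor and Tsitsiklis (2004). Hassidim et al. (2020) obtained the sharp constant for elimination algorithms by first discarding all but a small fraction of the solutions, and we borrow that plan. We also use a knockout tournament with shrinking tolerances, as in Falahatgar et al. (2017); see also Zhong and Hong (2022). Katz-Samuels and Scott (2019) give gap-dependent bounds for identifying individual feasible arms.

Mixtures are standard in constrained bandit problems (Badanidiyuru et al. 2018, Tang et al. 2024). The closest results concern stochastic zero-sum games. The algorithms of Haghtalab et al. (2022) and Soma et al. (2022) find a nearly feasible mixture at a cost that is additive in $k$ and $\log m$, up to logarithmic factors. They compete with the best mixture, which is a stronger benchmark than ours. An additive cost for *unrestricted* lotteries is therefore to be expected. Those algorithms do not control the support, however, and sparsifying their output by sampling leaves order $\varepsilon^{-2}\log m$ solutions (Lipton and Young 1994). Teh and Goldberg (2026) study sparse lotteries in a different model, based on membership queries. To our knowledge, neither the dependence on $r$ nor the constant in (1) has been obtained before.

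We formulate the problem in §2 and develop two pooled feasibility tests in §3. In §4 we build selection procedures from them. In §5 we prove the lower bounds and collect the results in Theorem 6. We conclude in §6.

## 2. Problem Formulation and Solution Overview

A run of solution $i$ produces a primary output $X_i\sim\mathrm N(\mu_i,\sigma_i^2)$ and secondary outputs $Y_i^{(1)},\dots,Y_i^{(m)}$. The means and variances are unknown, but $\sigma_i\le\sigma$ for a known $\sigma$. Let $B_i^{(s)}=1\{Y_i^{(s)}<0\}$ and $p_{is}=\mathrm E B_i^{(s)}$. The outputs of one run may be arbitrarily dependent. Different runs are independent, so we do not use common random numbers. Throughout,

$$k\ge2,\qquad 1\le r\le k,\qquad 0<\alpha\le 1/16,\qquad 0<\gamma_s\le1/2,\qquad 0<\varepsilon_s\le\gamma_s/2 .$$

Logarithms are natural, and $C$ denotes a universal constant whose value may change.

A *lottery* is a probability vector $x$ on the solutions. It is an *$r$-lottery* if it has at most $r$ nonzero entries. Define

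$$\mu(x)=\sum_i x_i\mu_i,\qquad p_s(x)=\sum_i x_ip_{is},\qquad v(x)=\max_s\frac{p_s(x)-\gamma_s}{\varepsilon_s}.$$

The lottery is *feasible* if $v(x)\le0$. This is a property of the randomized policy, and the solutions in its support need not be feasible individually.

As in Hong et al. (2015), solution $i$ is *clearly feasible* if $p_{is}\le\gamma_s-\varepsilon_s$ for all $s$. We consider instances that have such a solution. Let $i^*$ be the best one and $\mu^*$ its mean. A procedure is *valid* if, on every such instance, it returns with probability at least $1-\alpha$ a feasible $r$-lottery $x$ with $\mu(x)>\mu^*-\delta$. For $r=1$ this is their good-selection requirement.

Let $T_r$ be the infimum, over valid procedures, of the worst-case expected number of runs. Procedures may be sequential and randomized.

Define $n_r$, $n_X$ and $n^*$ by

$$\sum_{s=1}^m e^{-rn_rD_s}=\alpha^r,\qquad n_X=\frac{2\sigma^2\log(1/\alpha)}{\delta^2},\qquad n^*=\max\{n_r,n_X\}. \tag{2}$$

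The first equation is the $\ell_r$ rule. It implies that

$$n_rD_s\ge\log(1/\alpha)\ \text{ for all } s,\qquad \sum_s e^{-jrn^*D_s}\le\alpha^{j}\ \text{ for all } j\ge1. \tag{3}$$

Our aim is to show that $T_r$ is close to $kn^*$. The procedure that attains this has three parts.

**Screening.** Every solution receives about $n^*$ runs. A fixed-sample-size test drops some solutions and packs others into blocks of $r$ that appear feasible when mixed equally. Only a small fraction of the solutions remain in contention.

**Pooling.** A sequential test turns each group of $r$ remaining solutions into one lottery.

**Selecting.** A knockout tournament chooses among these lotteries and the blocks.

## 3. Pooled Feasibility Tests

### 3.1. Likelihood Ratios and Estimates

For one run, the log likelihood ratio of $\gamma_s$ against $\gamma_s-\varepsilon_s$ is

$$\ell_s=D_s+\lambda_s\big(B^{(s)}-\gamma_s\big),\qquad \lambda_s=\log\frac{\gamma_s(1-\gamma_s+\varepsilon_s)}{(\gamma_s-\varepsilon_s)(1-\gamma_s)}.$$

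**Lemma 1.** *For each constraint $s$:*

(a) *$D_s\le2\varepsilon_s^2/\gamma_s\le1/4$ and $\lambda_s\varepsilon_s\le2D_s$.*

(b) *$e^{\ell_s}\le2$, and $\mathrm Ee^{\ell_s}\le1$ for a run of a clearly feasible solution.*

(c) *If the sum of $\ell_s$ over $N$ runs is at most $(1-b)ND_s$, where $b\ge0$, then the violation frequency in those runs is at most $\gamma_s-b\varepsilon_s/2$.*

*Proof.* Drop the subscript. We have

$$D=\int_{\gamma-\varepsilon}^{\gamma}\frac{\gamma-t}{t(1-t)}\,dt,\qquad \lambda\varepsilon-D=\int_{\gamma-\varepsilon}^{\gamma}\frac{t-\gamma+\varepsilon}{t(1-t)}\,dt .$$

On this interval $t(1-t)$ is increasing and at least $\gamma/4$, which gives (a). For (b), $e^\ell\le\gamma/(\gamma-\varepsilon)\le 2$. The mean of $e^\ell$ increases with the violation probability and equals one at $\gamma-\varepsilon$. In (c), the frequency $\hat p$ satisfies $\lambda(\hat p-\gamma)\le-bD$, and (a) applies. ∎

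In particular, $n^*\ge4\log(1/\alpha)>1$.

We will use a standard tail bound. Let $Z$ be a sum of adapted $[0,1]$-valued variables up to a bounded stopping time, and let $A$ be the sum of their conditional means. Then, for $M,y>0$,

$$\Pr\{A\ge M,\ Z\le M-y\}\le e^{-y^2/(2M)}. \tag{4}$$

This is Markov's inequality for the supermartingale $\exp((1-e^{-\theta})A-\theta Z)$ with $\theta=y/M$.

To *estimate an $r$-lottery $x$ at size $N$*, run each solution $\lceil Nx_i\rceil$ times and combine the sample means with weights $x_i$. This takes at most $N+r$ runs and gives estimates $\hat\mu$, $\hat p_s$ and $\hat v$. Each run has weight at most $1/N$, so $\hat\mu$ is normal with mean $\mu(x)$ and variance at most $\sigma^2/N$.

**Lemma 2.** *Let $-1\le u<u+a\le0$.*

(a) *If $v(x)\le u$, then $\Pr\{\hat v>u+a\}\le\sum_se^{-Na^2D_s/4}$.*

(b) *If $v(x)>u+a$, then $\Pr\{\hat v\le u\}\le\max_se^{-Na^2D_s/4}$.*

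*Proof.* The variable $N\hat p_s$ is a sum of independent $[0,1]$-valued terms. Put $y=Na\varepsilon_s$. In (a), its mean is at most $M=N(\gamma_s+u\varepsilon_s)$. By Bernstein's inequality it exceeds $M+y$ with probability at most $e^{-y^2/(2(M+y))}$. In (b), take the constraint that attains $v(x)$ and apply (4) with $M=N(\gamma_s+(u+a)\varepsilon_s)$. Both bounds are at most $e^{-y^2/(2N\gamma_s)}\le e^{-Na^2D_s/4}$. A union bound over $s$ completes (a). ∎

### 3.2. Fixed-Sample-Size and Sequential Tests

Give constraint $s$ the weight $w_s=\alpha^{-r}e^{-rn_rD_s}$. By (2), the weights sum to one. For a collection $R$ of runs, possibly from different solutions, let $\Lambda_s(R)$ be the sum of $\ell_s$ over $R$, and let

$$W(R)=\sum_sw_se^{\Lambda_s(R)} .$$

This is a mixture of likelihood ratios (Robbins 1970), or equivalently a multiplicative-weights potential (Freund and Schapire 1999). We need two of its properties. First, since $W(R)\ge w_se^{\Lambda_s(R)}$,

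$$\Lambda_s(R)\le rn_rD_s+\log\big(\alpha^rW(R)\big)\quad\text{for all }s. \tag{5}$$

Second, let $R'$ be a fixed number of fresh runs of a clearly feasible solution. The ratio $W(R\cup R')/W(R)$ is a convex combination of the $e^{\Lambda_s(R')}$, with coefficients determined by $R$. Hence Lemma 1(b) gives

$$\mathrm E\big[W(R\cup R')/W(R)\mid\text{past}\big]\le1, \tag{6}$$

whichever solutions produced $R$.

**Procedure 1 (Fixed-Sample-Size Pooled Test)**

*Step* 1. Given an ordering of the solutions, a sample size $n$ and an error $\beta$, take $n$ new runs of each solution. Open an empty block $\Gamma$. Write $W(\Gamma)$ for the value of $W$ on the runs of its members.

*Step* 2. Scan the next solution $i$. If $W(\Gamma\cup\{i\})\le W(\Gamma)/\beta$, *keep* $i$ and add it to $\Gamma$. Otherwise *drop* $i$.

*Step* 3. If $|\Gamma|=r$, close this block and open an empty one. Return to Step 2 while solutions remain.

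**Theorem 1.** *Suppose that the ordering is independent of the runs in Step 1. Then each clearly feasible solution is dropped with probability at most $\beta$, and every closed block satisfies*

$$\Lambda_s(\Gamma)\le rn_rD_s+r\log(\alpha/\beta)\quad\text{for all }s .$$

*Proof.* The first claim follows from (6) and Markov's inequality. A closed block has $W(\Gamma)\le\beta^{-r}$, so the second follows from (5). ∎

**Remark 1.** Take $\beta=\alpha$ and $n\ge n_r$. By Lemma 1(c), the pooled violation frequencies of every closed block satisfy all $m$ constraints. This is the origin of the $\ell_r$ rule. We identify a block with the uniform lottery on its members and deal with its true feasibility in §4.3.

The best solution may end up in a block that never closes, or in one whose other members have poor means. The next test handles both cases by choosing unequal weights.

**Procedure 2 (Sequential Pooled Test)**

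*Step* 1. Given a group $G$ of at most $r$ solutions and $a\in(0,1/8]$, set

$$T=\lceil512\,rn^*/a^2\rceil,\qquad \eta=a\delta/4,\qquad \kappa=\sigma^2\log(1/\alpha)/\eta .$$

Start with no runs. Every $i\in G$ is active, with count $N_i=0$ and account $E_i=1$.

*Step* 2. Run the active solution $i$ with the largest index $\bar X_i+\kappa/N_i$, where the index is $+\infty$ if $N_i=0$. Update its count $N_i$ and sample mean $\bar X_i$. Multiply $E_i$ by the factor by which this run changes $W$, computed on all runs of the group. If $E_i\ge\alpha^{-2}$, make $i$ inactive.

*Step* 3. If no solution is active, return any member of $G$. Otherwise, if $T$ runs have been taken, return the lottery with $x_i$ proportional to $N_i'=\max\{N_i-1,0\}$. Otherwise go to Step 2.

**Theorem 2.** *Suppose that $G$ contains a clearly feasible solution $j$. With probability at least $1-\alpha/4$, Procedure 2 returns a lottery with $v(x)\le-1/8$ and $\mu(x)\ge\mu_j-a\delta$.*

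*Proof.* We exclude four events, each of probability at most $\alpha^2$. This suffices because $4\alpha^2\le\alpha/4$.

By (6), $E_j$ is a nonnegative supermartingale. By Ville's inequality it reaches $\alpha^{-2}$ with probability at most $\alpha^2$. Outside this first event, $j$ stays active and all $T$ runs are taken.

*Feasibility.* By Lemma 1(b), every account is at most $2\alpha^{-2}\le\alpha^{-3}$. The product of the accounts is $W$, so (5) and (3) give

$$\Lambda_s\le rn_rD_s+2r\log(1/\alpha)\le3rn_rD_s\le TD_s/4 .$$

By Lemma 1(c), constraint $s$ is violated in at most $T(\gamma_s-3\varepsilon_s/8)$ runs. Let $A_s=\sum_iN_ip_{is}$, and apply (4) with $M=T(\gamma_s-\varepsilon_s/4)$ and $y=T\varepsilon_s/8$. Outside a second event, whose probability is at most

$$\sum_se^{-T\varepsilon_s^2/(128\gamma_s)}\le\sum_se^{-TD_s/256}\le\alpha^2,$$

we have $A_s\le T(\gamma_s-\varepsilon_s/4)$ for all $s$. Moreover, $T\varepsilon_s/8\ge64r\varepsilon_s/D_s\ge r\gamma_s$. Since $\sum_iN_i'\ge T-r$, it follows that

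$$p_s(x)\le A_s/(T-r)\le\gamma_s-\varepsilon_s/8 .$$

*The mean.* Regard the runs of each solution as an infinite sequence drawn in advance. Let $S_i(n)$ be the sum of the first $n$ centered primary outputs of solution $i$. Ville's inequality for $\exp\{2\eta(\pm S_i(n)-n\eta)/\sigma^2\}$ gives, for either sign,

$$\Pr\Big\{\sup_{n\ge0}\,(\pm S_i(n)-n\eta)>y\Big\}\le e^{-2\eta y/\sigma^2}. \tag{7}$$

Take $y=\kappa$ and the minus sign. Outside a third event, the index of $j$ is always at least $\mu_j-\eta$.

Let $M_i=\sup_{n\ge0}(S_i(n)-n\eta)$. These variables are independent, and (7) gives $\mathrm Ee^{\eta M_i/\sigma^2}\le2$. The fourth event is $\sum_{i\in G}M_i>3r\kappa$. Its probability is at most $2^r\alpha^{3r}\le\alpha^2$.

Suppose that $N_i'\ge1$. Just before its last run, solution $i$ had count $N_i'$ and an index at least that of $j$. Thus $N_i'\mu_i+S_i(N_i')+\kappa\ge N_i'(\mu_j-\eta)$, and so

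$$N_i'\mu_i\ge N_i'(\mu_j-2\eta)-\kappa-M_i .$$

Summing over these solutions gives $\mu(x)\ge\mu_j-2\eta-4r\kappa/(T-r)$. Finally, $T-r\ge16rn_X/a^2=2r\kappa/\eta$, so $\mu(x)\ge\mu_j-4\eta=\mu_j-a\delta$. ∎

## 4. Procedures for Selecting a Lottery

We first obtain a bound of the right order for all parameter values in §4.1. In §§4.2 and 4.3 we add a screening stage that gives the exact constant.

### 4.1. Selection Among Lotteries

Mixing the lotteries of different groups would enlarge the support, so we have to choose one of them.

**Procedure 3 (Knockout)**

*Step* 1. Given a list of $L$ $r$-lotteries and $a\in(0,1/8]$, set $u_0=-a$. For $j\ge1$, set

$$a_j=(a/8)(4/5)^j,\qquad u_j=u_{j-1}+2a_j,\qquad N^{(j)}=4(j+1)rn^*/a_j^2 .$$

*Step* 2. In round $j$, pair the remaining lotteries, with one bye if necessary. Estimate both members of each pair at size $N^{(j)}$, using new runs. A member *passes* if $\hat v\le u_{j-1}+a_j$. Advance the passing member with the larger $\hat\mu$, or either member if neither passes.

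*Step* 3. Return the last remaining lottery.

**Lemma 3.** *Procedure 3 takes at most $Ca^{-2}Lrn^*$ runs. If the list contains a lottery $x^0$ with $v(x^0)\le-a$, then with probability at least $1-\alpha/4$ the output is feasible and has mean at least $\mu(x^0)-a\delta$.*

*Proof.* Round $j$ has at most $L/2^{j-1}$ pairs, each costing at most $2(N^{(j)}+r)$ runs. The series $\sum_j(j+1)(25/32)^j$ converges, which proves the first claim.

Note that $\sum_j2a_j=a$, so every $u_j$ lies in $[-a,0]$. Let $x^j$ be the winner of the round-$j$ pair that contains $x^{j-1}$, with $x^j=x^{j-1}$ after a bye. Condition on the earlier rounds, and suppose that $v(x^{j-1})\le u_{j-1}$. Consider three events:

- $x^{j-1}$ does not pass.
- Its opponent has $v>u_j$ and passes.
- Its opponent has mean below $\mu(x^{j-1})-2a_j\delta$, but an estimated mean at least that of $x^{j-1}$.

By Lemma 2 and (3), each of the first two has probability at most $\alpha^{j+1}$. The third has probability at most $\exp(-a_j^2\delta^2N^{(j)}/\sigma^2)\le\alpha^{j+1}$. If none occurs, then $v(x^j)\le u_j$ and $\mu(x^j)\ge\mu(x^{j-1})-2a_j\delta$. The claim follows by induction, because $3\sum_{j\ge1}\alpha^{j+1}\le\alpha/4$. ∎

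Now divide the solutions into $\lceil k/r\rceil$ groups of at most $r$. Apply Procedure 2 to each group and Procedure 3 to the results, both with $a=1/8$. Theorem 2 applies to the group containing $i^*$. Together with Lemma 3, it shows that with probability at least $1-\alpha/2$ the output is feasible and has mean at least $\mu^*-\delta/4$. Since $r\lceil k/r\rceil\le2k$, we have proved the following.

**Theorem 3.** *For all parameter values allowed in §2, there is a valid procedure that never takes more than $Ckn^*$ runs.*

### 4.2. The Procedure with Screening

To remove the constant $C$, we apply Procedures 2 and 3 to only a small fraction of the solutions.

**Procedure 4 (Lottery Selection with Screening)**

**Initialization.** Choose $a\in(0,1/8]$ and set

$$J=\lceil a^3k/r\rceil,\qquad n_0=\lceil an^*\rceil,\qquad n=\big\lceil(1+a)(1-4a)^{-2}n^*\big\rceil .$$

Take $n_0$ pilot runs of each solution. Order the solutions by decreasing pilot mean $\tilde X_i$.

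**Screening.** Apply Procedure 1 with this ordering, sample size $n$ and $\beta=\alpha/8$. Let $\bar X_i$ be the primary sample mean of the $n$ new runs of solution $i$. Halt the scan as soon as $J$ blocks are closed.

If this happens, let $\theta$ be the pilot mean of the last scanned solution, and *retain* each unscanned solution with $\bar X_i\ge\theta+2a\delta$. If more than $Jr$ solutions are retained, return any solution and stop.

**Pooling.** Let $K$ consist of the kept and retained solutions, so that $|K|\le2Jr$. Divide $K$ into at most $2J$ groups of at most $r$. Apply Procedure 2, with parameter $a$, to each group.

**Selecting.** Apply Procedure 3, with parameter $a$, to these lotteries together with the closed blocks. If the list is empty, return any solution.

### 4.3. Error Allocation and Statistical Validity

**Theorem 4.** *Let $a\in(0,1/8]$, and suppose that $\alpha^{a^6/4}\le1/8$ and $k/r\ge4a^{-6}$. Then Procedure 4 is valid and never takes more than $(1+Ca)kn^*$ runs.*

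The hypotheses do not involve $m$, $\gamma_s$, $\varepsilon_s$, $\sigma$ or $\delta$.

*Proof.* The hypotheses imply $\alpha^a\le1/8$, $n^*\ge1/a$ and $a^3k\le Jr\le2a^3k$. The first two parts take $k(n_0+n)\le(1+Ca)kn^*$ runs. The last two take at most $Ca^{-2}Jrn^*\le Cakn^*$ runs.

By Theorem 1 and (3), every closed block satisfies

$$\Lambda_s\le rn_rD_s+r\log8\le(1+a)rn_rD_s\le(1-4a)rnD_s .$$

By Lemma 1(c), its estimate at size $rn$ therefore has $\hat v\le-2a$. We now consider four events.

*(i) For every set of at least $Jr/2$ solutions, the averages of $\tilde X_i-\mu_i$ and of $\bar X_i-\mu_i$ over that set lie in $(-a\delta,a\delta)$.*

A union bound over the sets shows that this fails with probability at most

$$4\cdot2^k\exp\Big(-\frac{Jr}{2}\cdot\frac{n_0a^2\delta^2}{2\sigma^2}\Big)\le4\cdot2^k\alpha^{a^6k/2}.$$

*(ii) Fewer than $J/2$ closed blocks have $v>-a$.*

Condition on the pilot runs, which fixes the ordering. The closed blocks are then determined by the set of kept solutions. Hence there are at most $2^k2^J\le4^k$ possible subfamilies of closed blocks.

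By Lemma 2(b) and (3), a fixed block with $v>-a$ has $\hat v\le-2a$ with probability at most $\alpha^{ra^2/4}$. These events are independent for disjoint blocks. Thus (ii) fails with probability at most $4^k\alpha^{Jra^2/8}\le4^k\alpha^{a^6k/2}$.

The hypotheses give $\alpha^{a^6k/4}\le\min\{8^{-k},\alpha\}$. So the probability that (i) or (ii) fails is at most $5\cdot2^{-k}\alpha\le\alpha/8$.

*(iii) Solution $i^*$ is not dropped.*

By Theorem 1, this fails with probability at most $\alpha/8$.

*(iv) $\bar X_{i^*}\ge\mu^*-(1-4a)\delta$.*

By the choice of $n$, this fails with probability at most $\alpha^{1+a}\le\alpha/8$.

Suppose that (i)–(iv) hold. Every retained solution has $\bar X_i-\tilde X_i\ge2a\delta$. By (i), fewer than $Jr/2$ solutions are retained, so the procedure does not stop during screening. There are two cases.

First suppose that $i^*\in K$. By Theorem 2 and Lemma 3, with conditional probability at least $1-\alpha/2$ the output is feasible and has mean at least $\mu^*-2a\delta>\mu^*-\delta$.

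Now suppose that $i^*\notin K$. By (iii), $i^*$ was not scanned, so $J$ blocks were closed. Since $i^*$ was not retained, (iv) gives

$$\theta-2a\delta>\mu^*-\delta .$$

Every member of a closed block has pilot mean at least $\theta$. If at least $J/2$ blocks had true mean below $\theta-a\delta$, their union would contradict (i). In view of (ii), some closed block therefore has both $v\le-a$ and mean at least $\theta-a\delta$. By Lemma 3, with conditional probability at least $1-\alpha/4$ the output is feasible and has mean at least $\theta-2a\delta>\mu^*-\delta$.

The total error is at most $3\alpha/8+\alpha/2<\alpha$. ∎

## 5. Lower Bounds and Optimality

### 5.1. The Cost of the Constraints

Suppose that $m'$ of the constraints, numbered $1,\dots,m'$, have a common bound $\gamma$, tolerance $\varepsilon$ and divergence $D$. In the instances below, the other constraints are never violated.

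We use maps $f_1,\dots,f_{k-1}:\{1,\dots,m'\}\to\{1,\dots,q\}$ with the following *covering property*. For every set $I$ of at most $r$ indices and all labels $c_i\in\{1,\dots,q\}$, $i\in I$, some $s$ satisfies $f_i(s)=c_i$ for all $i\in I$. Such maps form a covering array.

If $r=1$, we take $q=m'$ and identity maps. If $r\ge2$, we take

$$q=\max\left\{1,\ \left\lfloor\Big(\frac{m'}{r\log(km')}\Big)^{1/r}\right\rfloor\right\}.$$

Existence is trivial for $q=1$. For $q\ge2$ we use the usual random construction (see Godbole et al. 1996) and choose all values independently and uniformly. It suffices to consider $|I|=\min\{r,k-1\}$. There are fewer than $(kq)^r$ requirements, and each fails with probability at most $e^{-m'/q^r}\le(km')^{-r}$. Since $q\le m'$, some choice meets them all. For every $r$, our choice satisfies

$$\log q\ge\frac{\log m'-\log r-\log\log(km')}{r}-\log2. \tag{8}$$

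**Theorem 5.** *Let $H=\log(q/\alpha)$. For all $b,c>0$ with $b+c<1$,*

$$T_r\ge(k-1)\frac{cH}{D}\left[1-2\alpha-e^{-bH/2}-\frac{8c}{(1-b-c)^2H}\right]. \tag{9}$$

*Proof.* Fix a valid procedure and a small $\xi>0$, and put $\gamma'=\gamma+\xi$.

*The instances.* Give each solution $i<k$ a label $c_i\in\{0,1,\dots,q\}$. A run of $i$ tosses $q$ independent coins. Coin $c_i$ shows 1 with probability $\gamma'$, and every other coin shows 1 with probability $\gamma-\varepsilon$. If $c_i=0$, no coin is exceptional. Let $B_i^{(s)}$ be the outcome of coin $f_i(s)$, and set $Y_i^{(s)}=1-2B_i^{(s)}$.

Solution $k$ never violates a constraint, so it is clearly feasible. All primary outputs have variance $\sigma^2$ and are independent of the coins. Their means are $\mu_i=0$ for $i<k$ and $\mu_k=-\delta\gamma'/\xi$.

Let $\mathcal E$ be the event that the output satisfies $x_k\ge\xi/\gamma'$. Suppose that all labels are nonzero. By the covering property, every $r$-lottery has a constraint with $p_s(x)=(1-x_k)\gamma'$. Feasibility then forces $x_k\ge\xi/\gamma'$, so $\Pr(\mathcal E)\ge1-\alpha$.

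If instead some label is zero, then $\mu^*=0$. The requirement $\mu(x)>-\delta$ forces $x_k<\xi/\gamma'$, so $\Pr(\mathcal E)\le\alpha$.

*The cost of one solution.* We use a truncated second moment, as in sparse signal detection (Ingster and Suslina 2003). Fix $i<k$ and nonzero labels for the other solutions. Let $P_j$ be the law when $c_i=j$, and let $N_i$ be the number of runs of $i$. Put

$$t=\lfloor cH/D\rfloor,\qquad U=e^{(1-b)H},\qquad F=\mathcal E\cap\{N_i\le t\}.$$

Draw all runs in advance. The event $F$ is determined by the first $t$ runs of $i$, the runs of the other solutions, and the randomization of the procedure. On these data, the likelihood ratio $L_j=dP_j/dP_0$ depends only on the $t$ tosses of coin $j$ of solution $i$. Under $P_0$, the variables $L_1,\dots,L_q$ are therefore independent with mean one.

It follows that $V=q^{-1}\sum_{j\ge1}L_j1\{L_j\le U\}$ has mean at most 1 and variance at most $U/q$ under $P_0$. Since $P_0(F)\le\alpha$, the Cauchy–Schwarz inequality gives

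$$\mathrm E_0[1_FV]\le\alpha+\sqrt{\alpha U/q}=\alpha+e^{-bH/2}.$$

For $j\ge1$ we have

$$P_j(N_i\le t)\le\alpha+\mathrm E_0\big[1_FL_j1\{L_j\le U\}\big]+P_j(L_j>U).$$

Averaging over $j$ gives

$$\frac1q\sum_{j=1}^qP_j(N_i\le t)\le2\alpha+e^{-bH/2}+P_1\{\log L_1>(1-b)H\}.$$

As $\xi\to0$, the mean of $\log L_1$ under $P_1$ tends to $tD\le cH$. Its variance tends to $t\lambda^2\gamma(1-\gamma)$, which is at most $8tD\le8cH$ by Lemma 1(a). By Chebyshev's inequality, the limit superior of the last probability is at most $8c/((1-b-c)^2H)$.

Finally, draw all labels independently and uniformly from $\{1,\dots,q\}$. Sum the inequalities $\mathrm EN_i\ge(cH/D)\Pr\{N_i>t\}$ over $i<k$ and let $\xi\to0$. The worst-case cost is at least this average cost, which proves (9). ∎

### 5.2. The Cost of the Primary Performance Measure

The usual change-of-measure argument extends to lotteries. We use Lemma 1 of Kaufmann et al. (2016). If two instances $P$ and $P'$ differ only in solution $i$, with divergence $\Delta$ per run, then every event $F$ determined at termination satisfies $\Delta\,\mathrm E_PN_i\ge\mathrm{kl}(P(F),P'(F))$. Here $\mathrm{kl}$ is the Bernoulli divergence, and $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$.

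Let no solution ever violate a constraint, and under $P$ let all primary outputs be $\mathrm N(0,\sigma^2)$. Fix an integer $d\ge1$. Obtain $P'$ by raising $\mu_i$ to $\delta(d+1)/d$, and let $F_i=\{x_i\le1/(d+1)\}$. Validity implies $P'(F_i)\le\alpha$. A lottery has at most $d$ entries above $1/(d+1)$, so $\sum_iP(F_i)\ge k-d$. Summing over $i$ gives

$$T_r\ge\Big(\frac d{d+1}\Big)^2\Big(k-d-\frac{k\log2}{\log(1/\alpha)}\Big)n_X. \tag{10}$$

### 5.3. The Minimax Sample Size

Group the constraints into classes with equal $(\gamma_s,\varepsilon_s)$. Let $h$ be the number of classes and $m_0$ the size of the smallest class. If $h=1$, then $m_0=m$ and $n_r=(\log(1/\alpha)+r^{-1}\log m)/D$.

**Theorem 6.** *Under the assumptions of §2:*

(a) *We always have $T_r\le Ckn^*$. We also have $T_r\ge kn^*/C$ if $h=1$ and at least one of $r=1$, $r\ge\log m$ and $k\le e^{\sqrt m}$ holds.*

(b) *Along any sequence of problems with $\alpha\to0$ and $k/r\to\infty$, we have $T_r\le(1+o(1))kn^*$. If in addition*

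$$\log h+\log\log k=o\big(r\log(1/\alpha)+\log m_0\big), \tag{11}$$

*then $T_r=(1+o(1))kn^*$. When $r=1$, the term $\log\log k$ may be omitted from (11).*

*Proof.* The upper bounds are Theorem 3 and Theorem 4, the latter with $a$ arbitrarily small.

(a) Inequality (10) with $d=1$ gives $T_r\ge kn_X/16$. Since $H\ge\log16$, Inequality (9) with $b=1/2$ and $c=1/100$ gives $T_r\ge(k-1)H/(400D)$. It remains to check that

$$3H\ge\log(1/\alpha)+r^{-1}\log m .$$

This is immediate if $r=1$ or $r\ge\log m$. If $k\le e^{\sqrt m}$, then $\log(km)\le2\sqrt m$, and (8) gives $\log q\ge(\log m)/(2r)-2$. Hence $H\ge\max\{\log(1/\alpha),(\log m)/(2r)\}$, which suffices.

(b) Inequality (10) with $d=\lfloor\sqrt k\rfloor$ gives $T_r\ge(1-o(1))kn_X$.

For a class $g$ of size $m_g$ and divergence $D_g$, put $Q_g=\log(1/\alpha)+r^{-1}\log(hm_g)$. Choose $g$ to maximize $Q_g/D_g$. At this sample size, each class contributes at most $\alpha^r/h$ to the sum in (2). Thus $n_r\le Q_g/D_g$.

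Apply Theorem 5 to this class. For $k\ge3$ we have $\log(km_g)\le(\log k)(1+\log m_g)$. By concavity, $r^{-1}\log(1+\log m_g)\le\log(1+Q_g)$. Therefore (8) gives

$$H\ge Q_g-\frac{\log h+\log\log k}{r}-\log(1+Q_g)-2 .$$

Since $Q_g\to\infty$, Condition (11) implies $H\ge(1-o(1))Q_g$. If $r=1$, then $H=Q_g-\log h$, and the weaker condition suffices.

For fixed $b$ and $c$, the bracket in (9) tends to one. Taking $c$ arbitrarily close to one gives $T_r\ge(1-o(1))kn_r$. ∎

When $r=k$, one of the conditions in part (a) always holds. For unrestricted lotteries, the total cost is therefore additive in $k$ and $\log m$, with no further logarithmic factor.

**Corollary 1.** *Under the assumptions of §2, if all constraints have the same bound and tolerance, then $T_k$ is within universal constant factors of*

$$k\log(1/\alpha)\Big(\frac1D+\frac{\sigma^2}{\delta^2}\Big)+\frac{\log m}{D}$$

*for all $k\ge2$ and $m\ge1$.*

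## 6. Conclusions

Allowing a lottery over $r$ solutions lets those solutions share the cost of searching through the constraints. The resulting error allocation is the $\ell_r$ rule, which moves from the Bonferroni sum at $r=1$ toward the largest single error as $r$ grows. Under the conditions of Theorem 6(b), this rule and the cost of comparing means together give the exact first-order minimax sample size. Procedure 4 attains it with a deterministic budget, almost all of which is spent equally across the solutions.

Several questions remain open. For $1<r<\log m$, our matching lower bounds restrict the growth of $k$, and we do not know whether the $\ell_r$ rule stays optimal for arbitrarily large $k$. Our benchmark is the best clearly feasible single solution, and we have not treated competition with the best $r$-lottery. We also assume a known variance bound. Finally, the constants in Procedures 2–4 were chosen to keep the proofs short and would need tuning and numerical study before practical use.

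## References

Andradóttir S, Kim S-H (2010) Fully sequential procedures for comparing constrained systems via simulation. *Naval Res. Logist.* 57:403–421.

Badanidiyuru A, Kleinberg R, Slivkins A (2018) Bandits with knapsacks. *J. ACM* 65(3).

Batur D, Kim S-H (2010) Finding feasible systems in the presence of constraints on multiple performance measures. *ACM Trans. Modeling Comput. Simulation* 20:1–26.

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Machine Learn. Res.* 7:1079–1105.

Falahatgar M, Orlitsky A, Pichapati V, Suresh AT (2017) Maximum selection and ranking under noisy comparisons. *Proc. 34th Internat. Conf. Machine Learn.*

Freund Y, Schapire RE (1999) Adaptive game playing using multiplicative weights. *Games Econom. Behav.* 29:79–103.

Godbole AP, Skipper DE, Sunley RA (1996) t-Covering arrays: Upper bounds and Poisson approximations. *Combin. Probab. Comput.* 5:105–117.

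Haghtalab N, Jordan MI, Zhao E (2022) On-demand sampling: Learning optimally from multiple distributions. *Adv. Neural Inform. Processing Systems* 35.

Hassidim A, Kupfer R, Singer Y (2020) An optimal elimination algorithm for learning a best arm. *Adv. Neural Inform. Processing Systems* 33.

Hong LJ, Luo J, Nelson BL (2015) Chance constrained selection of the best. *INFORMS J. Comput.* 27:317–334.

Ingster YI, Suslina IA (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Springer, New York).

Katz-Samuels J, Scott C (2019) Top feasible arm identification. *Proc. 22nd Internat. Conf. Artificial Intelligence Statist.*

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *J. Machine Learn. Res.* 17:1–42.

Kim T, Andradóttir S, Kim S-H, Zhou Y (2026) Feasibility determination for subjective probability constraints. arXiv:2605.27237.

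Lipton RJ, Young NE (1994) Simple strategies for large zero-sum games with applications to complexity theory. *Proc. 26th ACM Sympos. Theory Comput.*

Mannor S, Tsitsiklis JN (2004) The sample complexity of exploration in the multi-armed bandit problem. *J. Machine Learn. Res.* 5:623–648.

Robbins H (1970) Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41:1397–1409.

Soma T, Gatmiry K, Jegelka S (2022) Optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669.

Tang D, Jain R, Nayyar A, Nuzzo P (2024) Pure exploration for constrained best mixed arm identification with a fixed budget. arXiv:2405.15090.

Teh N, Goldberg PW (2026) Learning lotteries with minimal stakeholder violations from membership queries. arXiv:2610.37828.

Zhong Y, Hong LJ (2022) Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. *Oper. Res.* 70:432–453.
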